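# The cost of grouping observation times in current status data

Claude

*Autonomous unpublished manuscript*

## Summary

Observation times in current status studies are often recorded in grouped form. We ask how much accuracy is lost by this, for the naive estimator of a cumulative incidence function, which is the nonparametric maximum likelihood estimator when there is a single cause. Let $\rho$ be the increase of the cumulative incidence across a cell, divided by the standard error of the proportion observed in that cell. We show that, to first order, fine grouping preserves the shape of the limiting error distribution and multiplies its scale by $1+\kappa\rho$, where $\kappa=\zeta(3/2)/\{6(2\pi)^{3/2}\}\approx0.0276$. The loss is therefore of order $h^{3/2}$ in the cell width $h$, and the term of order $h^2$ suggested by Sheppard's correction is absent. For $h\asymp n^{-\gamma}$ with $1/3<\gamma<1/2$, grouping increases the integrated squared error with probability tending to one. It starts to affect the limiting distribution of this error at width $n^{-4/9}$, well below the width $n^{-1/3}$ at which pointwise limits change.

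*Some key words:* Chernoff's distribution; Competing risk; Current status data; Gaussian random walk; Grouped data; Isotonic regression; Sheppard's correction.

## 1. Introduction

In a cross-sectional study of the time to an event, each subject is examined once. One records whether the event has happened and, if so, from which cause. The time of the examination is seldom recorded exactly. In the two data sets analysed by Maathuis & Hudgens (2011), ages were given in classes of one or five years in a survey on menopause, and in days in a study of HIV subtypes.

With exact times, the naive estimator of Jewell et al. (2003) converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution (Groeneboom & Wellner, 1992; Groeneboom et al., 2008). Maathuis & Hudgens (2011) introduced a model for grouped times. They showed that for fixed cells the estimator converges at rate $n^{1/2}$ to cell averages of the cumulative incidence function. Tang et al. (2012) studied exact times on a grid with spacing $h$. They found a normal limit for sparse grids, Chernoff's limit for dense grids, and a family of boundary distributions for $h\asymp n^{-1/3}$. They also proved that this family converges weakly to Chernoff's distribution as $n^{1/3}h$ becomes small. A similar boundary distribution occurs for grouped data from a monotone density (Zhang et al., 2001).

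These results identify the limits, but do not say what grouping costs. Maathuis & Hudgens (2011, §3.4) argued that grouping should not improve the rate of convergence, because it discards information. That argument does not determine the sign of the effect on the risk, since grouping also smooths, and smoothing often improves isotonic estimators. The order of the effect is not obvious either. Sheppard's (1897) correction suggests that grouping adds a variance of order $h^2$. On the other hand, the estimator is determined by minima of processes that resemble Brownian motion, and sampling on a grid changes such a minimum by an amount of order $h^{1/2}$ (Asmussen et al., 1995).

We show that fine grouping increases the risk, and that the increase is of order $h^{3/2}$. Our main result is an expansion of the limiting error density. The terms of orders $h^{1/2}$, $h$ and $h^2$ vanish, and the term of order $h^{3/2}$ is a pure change of scale with an explicit constant. This also gives the leading correction in the convergence theorem of Tang et al. (2012). We are not aware of an earlier rate for that convergence. We then transfer the expansion to the integrated squared error, comparing grouped and exact times in the same sample.

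The proof builds on continuity corrections for Gaussian random walks (Chernoff, 1965; Siegmund, 1979), and takes its constant from the formula of Chang & Peres (1997) for a walk with constant drift. We use a boundary layer construction, as Howison & Steinberg (2007) did for discretely monitored barrier options, and we prove bounds for its error. The treatment of the integrated error by an inverse process and strong approximation follows Groeneboom et al. (1999) and Durot (2007, 2008).

## 2. Models

### 2.1. Exact and grouped observation times

Let $X$ be the time of the event and $Y\in\{1,\dots,K\}$ its cause. The observation time $C$ is independent of $(X,Y)$ and has distribution $G$ on $[0,1]$. Fix a cause $k$, and write
$$F(t)=\mathrm{pr}(X\le t,Y=k),\qquad \Delta=1(X\le C,Y=k).$$
Given independent copies $(C_i,\Delta_i)$, $i=1,\dots,n$, the naive estimator $\tilde F_n$ maximizes
$$\sum_{i=1}^n\big[\Delta_i\log H(C_i)+(1-\Delta_i)\log\{1-H(C_i)\}\big]\tag{1}$$
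over nondecreasing functions $H$ with values in $[0,1]$.

In the grouped model, $(0,1]$ is divided into cells $(0,h],(h,2h],\dots$, where $h=h_n$ and $1/h$ is an integer. The status $\Delta_i$ is still determined at time $C_i$, but only the cell containing $C_i$ is recorded. The naive estimator $\tilde H_n$ maximizes (1) over those $H$ that are also constant on cells. Its value $\tilde H_n(I)$ on a cell $I$ estimates $H_0(I)=G(I)^{-1}\int_IF\,dG$.

Where a maximizer is not unique we take the smallest one. Both estimators are then step functions, and neither is interpolated or smoothed. We let $h=0$ stand for exact times, so that $\tilde H_n=\tilde F_n$ in that case.

### 2.2. A measure of coarseness

We assume the following throughout.

**Condition 1.** On $[0,1]$, the functions $F$ and $G$ have positive Lipschitz derivatives $f$ and $g$, and $0<F(0)<F(1)<1$.

Define
$$\sigma(t)=\left[\frac{F(t)\{1-F(t)\}f(t)}{g(t)}\right]^{1/3},\qquad \tau_n(t)=\frac{\sigma(t)}{n^{1/3}f(t)},\qquad c_n(t)=\frac{h}{\tau_n(t)}.$$
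Let $W$ be a standard two-sided Brownian motion, and let $Z_0$ minimize $W(s)+s^2/2$ over $s\in\mathbb R$. Then $2^{-2/3}Z_0$ has Chernoff's distribution, and $n^{1/3}\{\tilde F_n(t)-F(t)\}$ converges in distribution to $\sigma(t)Z_0$ for $0<t<1$.

The steps of $\tilde F_n$ near $t$ have length of order $\tau_n(t)$, so $c_n(t)$ is the cell width in units of step length. It turns out to be more natural to measure coarseness by
$$\rho_n(t)=c_n(t)^{3/2}=f(t)h\Big/\left[\frac{F(t)\{1-F(t)\}}{ng(t)h}\right]^{1/2}.\tag{2}$$
To first order, this is the increase of $F$ across a cell divided by the standard error of the cell proportion.

## 3. Local asymptotics of the estimator

### 3.1. Limiting distributions for cells of width of order $n^{-1/3}$

For $c>0$, consider the greatest convex minorant of the points $\{s,W(s)+s^2/2\}$, $s\in c\mathbb Z$. Denote its slope on $(0,c)$ by $Y_c+c/2$. The law of $Y_c$ is the standardized boundary distribution of Tang et al. (2012).

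Next, let $Z_{c,u}$ minimize $W(s)+s^2/2$ over $s\in u+c\mathbb Z$. Put $Z_c=Z_{c,cV}$, where $V$ is uniform on $(0,1)$ and independent of $W$. Finally, let
$$u_c(s)=\mathrm{pr}\{W(jc)+sjc+(jc)^2/2>0\ \text{ for all }j\ge1\}.$$

Lemma 1 relates these objects. Theorem 1 is the counterpart for grouped data of the result of Tang et al. (2012), as anticipated by Maathuis & Hudgens (2011, §6). We include it to give $Z_c$ its statistical meaning. All proofs are in the Appendix.

**Lemma 1.** *For $c>0$, the variables $Y_c+c(1/2-V)$ and $Z_c$ have the same distribution. It is symmetric, with density*
$$p_c(s)=c^{-1}u_c(s)u_c(-s).\tag{3}$$

**Theorem 1.** *Let $0<t_0<1$, and suppose that $c_n(t_0)\to c\in(0,\infty)$. Let $I_n$ be the cell containing $t_0$, and let $t_n$ be uniform on $I_n$ and independent of the data. Then, in distribution,*
$$n^{1/3}\{\tilde H_n(I_n)-H_0(I_n)\}\to\sigma(t_0)Y_c,\qquad n^{1/3}\{\tilde H_n(t_n)-F(t_n)\}\to\sigma(t_0)Z_c.$$

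Thus $Y_c$ describes the error for a cell average, and $Z_c$ the error for the cumulative incidence function at a typical time. The cost of grouping is the difference between the laws of $Z_c$ and $Z_0$.

### 3.2. The effect of fine grouping

Let $p_0$ be the density of $Z_0$, let $\zeta$ be the Riemann zeta function, and put
$$\kappa=-\frac{\zeta(-1/2)}{3(2\pi)^{1/2}}=\frac{\zeta(3/2)}{6(2\pi)^{3/2}}=0.0276\ldots.$$

**Theorem 2.** *For all $r\ge0$ and $\delta>0$, as $c\to0$,*
$$\int(1+|s|)^r\left|p_c(s)-\frac1{1+\kappa c^{3/2}}\,p_0\!\left(\frac{s}{1+\kappa c^{3/2}}\right)\right|ds=O(c^{5/2-\delta}).$$

So $Z_c$ is distributed as $(1+\kappa c^{3/2})Z_0$, up to an error of smaller order than $c^2$.

The mechanism is as follows. Monitoring a Brownian path only on the grid acts like moving a barrier by $0.5826\,c^{1/2}$. For parabolic drift, this multiplies the leading term of $u_c(s)$ by $\exp(-0.5826\,c^{1/2}s)$, a factor that cancels in the product (3). What survives is the dependence of the barrier shift on the drift, and this acts on the density as a dilation.

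Write $v(c)=E(Z_c^2)$. The computations of Groeneboom & Wellner (2001) give $v(0)\approx0.6641$. The following is immediate from Theorem 2 and Lemma 1.

**Corollary 1.** *For all $\delta>0$ and $x>0$, as $c\to0$,*
$$\begin{aligned}
v(c)&=v(0)(1+2\kappa c^{3/2})+O(c^{5/2-\delta}),\\
\mathrm{var}(Y_c)&=v(0)(1+2\kappa c^{3/2})-c^2/12+O(c^{5/2-\delta}),\\
\mathrm{pr}(|Z_c|\le x)&=\mathrm{pr}(|Z_0|\le x)-2\kappa c^{3/2}xp_0(x)+O(c^{5/2-\delta}).
\end{aligned}$$

*Remark 1.* The variation of $F$ within a cell contributes $c^2/12$ to $v(c)$. At order $c^2$ this is exactly offset by a decrease in $\mathrm{var}(Y_c)$, which is why there is no Sheppard term. Also, $\mathrm{var}(Y_c)>\mathrm{var}(Z_0)$ for small $c$, although $Y_c\to0$ in probability as $c\to\infty$ (Tang et al., 2012). Widening the cells thus first increases the asymptotic variance, even when the target is the cell average.

## 4. The integrated squared error

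Theorem 2 concerns a limit taken after $n\to\infty$. We now let $n$ and $h$ vary together. Define
$$J_n(h)=n^{2/3}\int_0^1\{\tilde H_n(t)-F(t)\}^2dt,$$
where $J_n(h)$ and $J_n(0)$ are computed from the same subjects.

**Theorem 3.** *Suppose that $nh^3$ is bounded, with $h=0$ allowed. Then, for every $\delta>0$,*
$$E\{J_n(h)\}=\int_0^1\sigma(t)^2\,v\{c_n(t)\}\,dt+O(n^{-1/3+\delta}),\tag{4}$$
$$\mathrm{var}\{J_n(h)-J_n(0)\}=O\{n^{\delta}(h+n^{-2/3})\}.\tag{5}$$

To combine this with Corollary 1, put
$$B=2\kappa v(0)\int_0^1\left[\frac{F(t)\{1-F(t)\}}{g(t)}\right]^{1/6}f(t)^{5/3}dt,\qquad 2\kappa v(0)\approx0.0367.$$

**Corollary 2.** *Suppose that $nh^3\to0$.*

(i) *If $h\asymp n^{-\gamma}$ with $1/3<\gamma<5/9$, grouping increases the mean integrated squared error by $Bn^{-1/6}h^{3/2}\{1+o(1)\}$.*

(ii) *If $h\asymp n^{-\gamma}$ with $1/3<\gamma<1/2$, then $(nh^3)^{-1/2}\{J_n(h)-J_n(0)\}\to B$ in probability. In particular, $\mathrm{pr}\{J_n(h)>J_n(0)\}\to1$.*

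(iii) *If $n^{4/9}h\to\theta\in[0,\infty]$, then $n^{1/6}\{J_n(h)-J_n(0)\}\to B\theta^{3/2}$ in probability.*

The normalization in (iii) is that of the central limit theorems for global errors of monotone estimators (Groeneboom et al., 1999; Durot, 2007). The current status model is treated by Durot (2008). By Slutsky's lemma, any such theorem for $J_n(0)$ holds unchanged for $J_n(h)$ when $\theta=0$. Its limit is shifted by $B\theta^{3/2}$ when $0<\theta<\infty$, and the normalized statistic diverges when $\theta=\infty$. For $n^{-4/9}\ll h\ll n^{-1/3}$, grouping can therefore be ignored in pointwise limits, but not in a goodness-of-fit test calibrated by such a theorem.

## 5. Example

Consider the first cause in the simulation model of Maathuis & Hudgens (2011). It has probability $0.6$ and a gamma event time, whose parameters we take as shape 5 and scale 3. Let $n=1000$, and let the observation times be uniform on $(5,35)$. At $t=20$ we have $F(t)\approx0.477$ and $f(t)\approx0.0209$, so that (2) gives $\rho_n(t)\approx0.242\,h^{3/2}$.

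| Cell width $h$ | $\rho_n(20)$ | Relative increase $2\kappa\rho_n(20)$ in mean squared error |
|---|---|---|
| 2 | 0.68 | 3.8% |
| 0.5 | 0.086 | 0.47% |
| 0.1 | 0.0077 | 0.04% |

These figures are values of the leading term, not simulation results. Similarly, Corollary 1 and the tables of Groeneboom & Wellner (2001) apply to a nominal 95% interval based on Chernoff's distribution. For small $\rho$, its limiting coverage, averaged over a cell, is about $0.95-0.007\rho$.

## 6. Coarse grouping and the maximum likelihood estimator

Corollary 1 gives $v(c)>v(0)$ for all small $c>0$. Lemma 1 gives $v(c)\ge c^2/12$, so the same inequality holds for $c\ge2.83$. We expect it to hold for every $c>0$, but have not proved this.

Our results cover the naive estimator for any $K$, and the maximum likelihood estimator for $K=1$. They do not cover the maximum likelihood estimator for $K\ge2$. Its limit is a coupled system of convex minorants (Groeneboom et al., 2008), for which we have no analogue of the factorization (3).

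## Appendix

### Proofs

The letter $M$ denotes positive constants that may change from line to line. We write $O^*(x)$ for a quantity bounded by $Mx(\log n)^M$, except in the proof of Theorem 2. An event holds with high probability if its complement has probability $O(n^{-r})$ for every $r$.

Uniformly in $u$ and in bounded $c\ge0$,
$$\mathrm{pr}(|Z_{c,u}|>x)\le Me^{-x^2/M}.\tag{A1}$$
Indeed, outside an event of this probability, $W(s)+s^2/2$ exceeds $x^2/4$ for all $|s|>x$, and is below $x^2/4$ at the grid point nearest to zero.

**Proof of Lemma 1.** The grid $cV+c\mathbb Z$ has intensity $1/c$. A grid point $s$ is the minimizer if and only if
$$W(s+jc)-W(s)+sjc+(jc)^2/2>0\qquad(j\ne0).$$
The conditions for $j>0$ and $j<0$ are independent, with probabilities $u_c(s)$ and $u_c(-s)$. This gives (3) and symmetry.

Fix $x$ and put $y=x+cV$. Almost surely, $Y_c+c/2>y$ if and only if the minimizer $S$ of $W(s)+(s-y)^2/2$ over $c\mathbb Z$ is at most zero. This is equivalent to $S<cV$, that is, to $S-y<-x$. Given $V$, the variable $S-y$ is distributed as $Z_{c,-y}$, and $y$ is uniform modulo $c$. Hence
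$$\mathrm{pr}\{Y_c+c(1/2-V)>x\}=\mathrm{pr}(Z_c<-x)=\mathrm{pr}(Z_c>x).\qquad\square$$

For Theorems 1 and 3 we use the inverse of the estimator. Let $\mathcal T=\{0,h,\dots,1\}$, or $\mathcal T=[0,1]$ if $h=0$. For $0<a<1$, put
$$X_a(t)=\sum_{i=1}^n(\Delta_i-a)1(C_i\le t),$$
and let $U_n(a)$ be the supremum of the minimizers of $X_a$ over $\mathcal T$. By the convex minorant characterization of isotonic regression, $\tilde H_n\le a$ to the left of $U_n(a)$ and $\tilde H_n>a$ to its right. Let $t_a=F^{-1}(a)$, with $t_a=0$ for $a<F(0)$ and $t_a=1$ for $a>F(1)$. Put $w=n^{-1/3}\log n$.

By the Poisson model we mean the model in which the sample size is Poisson with mean $n$. The binomial $(n,p)$ and Poisson $(np)$ laws are within $p$ in total variation (Barbour & Hall, 1984). Hence the observations with $C_i$ in a set $A$ have a law within $G(A)$, in total variation, of their law in the Poisson model.

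**Lemma A1.** *Let $nh^3$ be bounded.*

(i) *With high probability, $|U_n(a)-t_a|\le w$ for all $a$. Moreover, $|U_n(a)-t_a|=O^*(n^{-1}x^{-2})$ for all $a$ at distance $x>0$ from $[F(0),F(1)]$.*

(ii) *Let $\mathcal W=[t'-2w,t'+2w]\subset[0,1]$, and let $f$, $g$ and $\tau=\tau_n$ be evaluated at any one point of $\mathcal W$. In the Poisson model there is a two-sided Brownian motion $W$ such that, with high probability,*
$$\frac{X_a(t'+\tau s)-X_a(t')}{nfg\tau^2}=W(s)+\frac{s^2}2-ys+O^*(n^{-1/3}),\qquad a=F(t')+f\tau y,\tag{A2}$$
*uniformly for $t'+\tau s\in\mathcal W$ and bounded $y$.*

**Proof.** For an interval $I$, let $N_1(I)$ and $N_0(I)$ count the observations with $C_i\in I$ and with $\Delta_i=1$ and $\Delta_i=0$, respectively. Bernstein's inequality, with a union bound over endpoints in $n^{-1}\mathbb Z$, shows that with high probability
$$|N_l(I)-E\{N_l(I)\}|\le(n|I|)^{1/2}\log n+(\log n)^2\qquad(l=0,1;\ \text{all }I).\tag{A3}$$
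Also, $X_a\{U_n(a)\}\le X_a(t)+1$ for all $t\in\mathcal T$. Put $u=|U_n(a)-t_a|$ and take $t\in\mathcal T$ nearest to $t_a$. Since $X_a$ has drift $n(F-a)g$, we obtain
$$nu^2\le M\{(nu)^{1/2}+n^{1/3}\}\log n.$$
Thus $u\le w$ for large $n$. If $a$ is at distance $x$ from the range of $F$, take $t=t_a\in\{0,1\}$. Then $nxu\le M\{(nu)^{1/2}\log n+(\log n)^2\}$, which completes (i).

In the Poisson model, $N_1$ and $N_0$ are independent Poisson processes with intensities $\lambda_1=nFg$ and $\lambda_0=n(1-F)g$. A unit Poisson process $N$ can be coupled with a Brownian motion so that $\sup_{t\le n}|N(t)-t-W(t)|\le(\log n)^2$ with high probability (Komlós et al., 1976; Kurtz, 1978). Hence, on each side of $t'$, the centred process $N_l$ equals $\int_{t'}\lambda_l^{1/2}dW_l+O^*(1)$, with $W_0$ and $W_1$ independent.

Now write $X_a=(1-a)N_1-aN_0$. In its Gaussian part, replace $\lambda_l$ and $a$ by the values of $\lambda_l$ and $F$ at the chosen point. With high probability the error is $O^*(n^{1/2}w^{3/2})=O^*(1)$. What remains is a Brownian motion with variance $ngF(1-F)$ per unit time, and $ngF(1-F)\tau=(nfg\tau^2)^2$. The mean of the increment is $nfg\tau^2(s^2/2-ys)+O(nw^3)$. Since $nfg\tau^2\asymp n^{1/3}$, (A2) follows. $\square$

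**Proof of Theorem 1.** Apply Lemma A1 with $t'$ the left endpoint of $I_n$. We have $\tilde H_n(I_n)>a$ if and only if $U_n(a)\le t'$. By part (i), with high probability this event is determined by the data in $\mathcal W$, so we may use the Poisson model.

The minimizer of $W(s)+s^2/2-ys$ over $c\mathbb Z$ is almost surely unique. Therefore (A1) and (A2) give
$$\mathrm{pr}\{\tilde H_n(I_n)>F(t')+f\tau y\}\to\mathrm{pr}(Y_c+c/2>y).$$
Finally, $H_0(I_n)=F(t')+fh/2+O(h^2)$ and $F(t_n)=F(t')+fhV+O(h^2)$, with $V$ uniform on $(0,1)$. The result follows from $f\tau=n^{-1/3}\sigma$ and Lemma 1. $\square$

The proof of Theorem 2 needs two lemmas on Gaussian random walks.

**Lemma A2.** *Let $0<\alpha\le1$. Let $\xi_0=0,\xi_1,\dots$ have independent normal increments with variance one and means in $[-\alpha/4,\alpha/4]$. Let $\nu=\min\{j\ge1:\xi_j\le0\}$. Then $E(\sum_{0\le j<\nu}e^{-\alpha\xi_j})$ is bounded by a constant that depends only on $\alpha$.*

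**Proof.** We have $E(e^{-\alpha\xi_{j+1}}\mid\xi_j)\ge(1+\alpha^2/4)e^{-\alpha\xi_j}$. Hence, for every $m$,
$$\frac{\alpha^2}4E\Big(\sum_{j<\nu\wedge m}e^{-\alpha\xi_j}\Big)\le E(e^{-\alpha\xi_{\nu\wedge m}}).$$
On $\{\nu>m\}$ the variable on the right is at most one. Given $\nu=j$ and $\xi_{j-1}$, the variable $-\xi_j$ is normal with mean at most one and variance one, conditioned to be positive. Its exponential moment is uniformly bounded. $\square$

Let $\phi$ be the standard normal density, and define
$$\mathcal N_+\psi(\xi)=\int_0^\infty\phi(\eta-\xi)\psi(\eta)\,d\eta,\qquad\mathcal N_-\psi(\xi)=\int_{-\infty}^0\phi(\eta-\xi)\psi(\eta)\,d\eta,$$
and $\mathcal N=\mathcal N_++\mathcal N_-$. Let $\mathcal E$ be the class of measurable functions on $[0,\infty)$ that are bounded in absolute value by $Me^{-\alpha\xi}$ for some $M,\alpha>0$. This class is preserved by $\mathcal N_+$ and by multiplication with polynomials. It contains $\mathcal N_-P$ for every polynomial $P$.

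Given constants $b_0,b_1,b_2,b_*$, put $y=\xi+b_0$ and
$$P_0=y,\qquad P_1=b_1+\frac{y^3}3,\qquad P_2=b_2+b_1y^2+\frac{y^5}{30},\qquad P_*=b_*-\frac{b_0y^3}3+\frac{y^4}6.$$

**Lemma A3.** *There are constants $b_j$ and functions $r_j\in\mathcal E$, $j\in\{0,1,2,*\}$, such that $\Theta_j=P_j+r_j$ satisfy, on $[0,\infty)$,*
$$\begin{aligned}
(\mathcal N_+-1)\Theta_0&=0,&(\mathcal N_+-1)\Theta_2&=\Theta_1+\Theta_0/2,\\
(\mathcal N_+-1)\Theta_1&=\Theta_0,&(\mathcal N_+-1)\Theta_*&=\{\xi\Theta_0+\mathcal N_+(\xi\Theta_0)\}/2.
\end{aligned}\tag{A4}$$
*Moreover, $b_0>0$, $b_1=-\kappa$, $\Theta_0(0)=2^{-1/2}$ and $\Theta_1(0)=\Theta_2(0)=0$.*

**Proof.** We first show that, for $e\in\mathcal E$, the equation $(1-\mathcal N_+)\psi=e$ has a solution equal to a constant plus a member of $\mathcal E$. Start a standard Gaussian random walk at $\xi$, and let $\psi(\xi)$ be the expected sum of $e$ along the walk before it leaves $[0,\infty)$. Splitting each path at its minimum gives
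$$\psi(\xi)=\int_{[0,\xi]}\bar e(\xi-x)\,\mathcal U(dx),\qquad\bar e(x)=\int_{[0,\infty)}e(x+z)\,\mathcal U(dz),$$
where $\mathcal U$ is the renewal measure of the ladder heights. The mass of $\mathcal U$ on unit intervals is bounded, so the sum converges absolutely and $\bar e\in\mathcal E$. The Markov property shows that $\psi$ solves the equation.

For a renewal distribution with a density and a finite exponential moment, and for $\bar e\in\mathcal E$, the convolution $\mathcal U*\bar e$ converges to a constant at an exponential rate (Stone, 1965; Asmussen, 2003, §VII.2). Gaussian ladder heights have both properties, which proves the claim.

For polynomials of degree at most five, $(\mathcal N-1)P=P''/2+P''''/8$. It follows that the $P_j$ satisfy (A4) with $\mathcal N$ in place of $\mathcal N_+$, whatever the constants. Now treat $j=0,1,2,*$ in turn. The equation for $\Theta_j-(P_j-b_j)$ has the form $(1-\mathcal N_+)\psi=e$, with $e\in\mathcal E$ determined by the previous steps. Write its solution as $b_j+r_j$.

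It remains to identify the constants. Let $\pi(\mu)$ be the probability that a walk from zero with $N(\mu,1)$ increments is positive at all times $j\ge1$. For small $\mu>0$, put $\lambda=\mu^2/2$, $b=b_0+b_1\lambda+b_2\lambda^2$ and
$$\psi(\xi)=\mu^{-1}\sinh\{\mu(\xi+b)\}+r_0(\xi)+\lambda r_1(\xi)+\lambda^2r_2(\xi).$$
The first term is an eigenfunction of $\mathcal N$ with eigenvalue $e^\lambda$, and equals $P_0+\lambda P_1+\lambda^2P_2+O(\lambda^3e^{|\xi|})$. Subtracting the equations for the $P_j$ from (A4) therefore gives $e^\lambda\psi-\mathcal N_+\psi=O(\lambda^3e^{-\alpha\xi})$ on $[0,\infty)$, for some $\alpha>0$.

The function $2\mu e^{-\mu(\xi+b)}\psi(\xi)$ is bounded and tends to one at infinity. By the last estimate it is harmonic for the killed walk with drift $\mu$, up to an error $O(\mu^7e^{-\alpha\xi})$. Summing these errors by Lemma A2 yields
$$\pi(\mu)=2\mu e^{-\mu b}\{\Theta_0(0)+\lambda\Theta_1(0)+\lambda^2\Theta_2(0)\}+O(\mu^7).\tag{A5}$$

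On the other hand, for $0<\mu<2\pi^{1/2}$,
$$\pi(\mu)=2^{1/2}\mu\exp\left\{\frac{\mu}{(2\pi)^{1/2}}\sum_{j=0}^\infty\frac{\zeta(1/2-j)}{j!\,(2j+1)}(-\lambda)^j\right\};\tag{A6}$$
see Chang & Peres (1997) and, for this form, Janssen & van Leeuwaarden (2007). Hence $\Theta_0(0)=2^{-1/2}$. Divide (A5) and (A6) by $2^{1/2}\mu$ and take logarithms. The exponent in (A6) is odd in $\mu$, so the even powers give $\Theta_1(0)=\Theta_2(0)=0$. The odd powers give $b_0=-\zeta(1/2)/(2\pi)^{1/2}>0$ and $b_1=-\kappa$. $\square$

**Proof of Theorem 2.** Put $\varepsilon=c^{1/2}$ and $L=\log(1/\varepsilon)$. In this proof, $O^*(x)$ denotes a quantity bounded by $MxL^M$, uniformly for $|s|\le3L$. We construct an approximation to $u_c(s)$ with error $O^*(\varepsilon^6)$.

*Step 1: the continuous problem.* For $x\ge0$, let
$$q(s,x)=\mathrm{pr}\{x+W(t)+st+t^2/2>0\ \text{ for all }t>0\}.$$
This function is continuous and solves $q_s+sq_x+q_{xx}/2=0$, with $q(s,0)=0$. It satisfies $0\le q\le1$, and $1-q\le e^{-2sx}$ for $s>0$.

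Apply the interior and boundary Schauder estimates (Friedman, 1964) on parabolic cylinders of radius $(1+|s|)^{-1}$. After rescaling to unit size, the coefficients and their derivatives are uniformly bounded. It follows that $q$ is smooth up to $x=0$. For every partial derivative $\partial$, including that of order zero,
$$|\partial(1-q)(s,x)|\le M(1+|s|)^M\quad(s\in\mathbb R),\qquad|\partial(1-q)(s,x)|\le Ms^Me^{-x}\quad(s\ge2).\tag{A7}$$

Let $D(s,x)=\exp(sx-s^3/6)$ and $D(s)=D(s,0)$. Multiplication by $D$ maps solutions of the equation for $q$ to solutions of $\mathcal L\psi=0$, where $\mathcal L=\partial_s+\partial_x^2/2-x$. Define
$$\begin{aligned}T\psi(s,x)&=E\Big[\exp\Big\{-\int_0^c\big(x+W(t)\big)dt\Big\}\,\psi\{s+c,x+W(c)\}\Big]\\&=\int\phi(\eta-\xi)\exp\{-\varepsilon^3(\xi+\eta)/2+\varepsilon^6/24\}\,\psi(s+\varepsilon^2,\varepsilon\eta)\,d\eta,\end{aligned}\tag{A8}$$
where $x=\varepsilon\xi$, here and below. Let $T_+$ and $T_-$ be the parts of the integral over $\eta>0$ and $\eta<0$.

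Completing the square shows that $\psi\mapsto D^{-1}T_+(D\psi)$ is the transition operator of the walk
$$(s,x)\to\{s+c,\ x+sc+c^2/2+W(c)\},$$
killed when its second coordinate becomes nonpositive. The probability that this walk survives forever from $(s,0)$ is $u_c(s)$.

*Step 2: an exact solution with corrected boundary values.* With the constants of Lemma A3, put
$$\beta=b_0\varepsilon+b_*\varepsilon^4,\qquad\mathcal A=-b_1\varepsilon^3\partial_s+b_2\varepsilon^5\partial_s^2.$$
Then $\beta>0$ for small $\varepsilon$. For $x\ge-\beta$, define
$$\Psi(s,x)=D(s,x)q(s,x+\beta)+\mathcal A\{D(s,x)q_x(s,x+\beta)\}.$$
The coefficients of the equation for $q$ do not depend on $x$, and those of $\mathcal L$ do not depend on $s$. Hence $\mathcal L\Psi=0$.

Put $\chi(s)=D(s,-\beta)q_x(s,0)$. Since $q_{xx}(s,0)=-2sq_x(s,0)$,
$$\Psi(s,-\beta)=\mathcal A\chi(s),\qquad\Gamma(s):=\Psi_x(s,-\beta)=\chi(s)-\mathcal A\{s\chi(s)\}.\tag{A9}$$
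By (A7), the functions $\chi$ and $\Gamma$ and each of their derivatives are $O^*\{D(s)\}$.

Let $a_j(s)$ be the Taylor coefficients of $\Psi$ in $z=x+\beta$ at $z=0$, and put $a_{-1}=0$. The equation $\mathcal L\Psi=0$ gives
$$(j+1)(j+2)a_{j+2}=2(a_{j-1}-a_j'-\beta a_j).$$
Starting from (A9), and omitting a factor $D(s)$ in each remainder, we find
$$\begin{aligned}
a_0&=-b_1\varepsilon^3\Gamma'+b_2\varepsilon^5\Gamma''+O^*(\varepsilon^6),&a_1&=\Gamma,\\
a_2&=b_1\varepsilon^3\Gamma''+O^*(\varepsilon^4),&a_3&=-(\Gamma'+b_0\varepsilon\Gamma)/3+O^*(\varepsilon^3),\\
a_4&=\Gamma/6+O^*(\varepsilon^3),&a_5&=\Gamma''/30+O^*(\varepsilon).
\end{aligned}$$
Extend $\Psi$ to $z<0$ by $\sum_{j\le5}a_jz^j$. Substituting $z=\varepsilon(\xi+b_0)+b_*\varepsilon^4$ gives, for $\xi\le0$,
$$\Psi=\Pi+O^*\{\varepsilon^6(1+|\xi|)^5D(s)\},\qquad\Pi=\varepsilon(P_0\Gamma-\varepsilon^2P_1\Gamma'+\varepsilon^3P_*\Gamma+\varepsilon^4P_2\Gamma'').\tag{A10}$$

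The extension is twice continuously differentiable. By the recursion, $\mathcal L\Psi=O^*\{(z^4+z^6)D(s)\}$ for $z<0$. Apply Itô's formula in the first line of (A8). The time interval has length $\varepsilon^2$, and only times with $W(t)<-\varepsilon\xi$ contribute. Hence
$$\Psi-T\Psi=O^*\{\varepsilon^6e^{-\xi}D(s)\}\qquad(\xi\ge0).\tag{A11}$$

*Step 3: the boundary layer.* For $\xi\ge0$, let
$$R=\varepsilon(r_0\Gamma-\varepsilon^2r_1\Gamma'+\varepsilon^3r_*\Gamma+\varepsilon^4r_2\Gamma''),\qquad\bar\Psi=\Psi+R.$$
Then
$$\bar\Psi-T_+\bar\Psi=(\Psi-T\Psi)+T_-(\Psi-\Pi)+(T_-\Pi+R-T_+R).\tag{A12}$$
The first two terms are $O^*\{\varepsilon^6e^{-\xi}D(s)\}$, by (A11) and (A10). The third equals
$$\{(\Pi+R)-T_+(\Pi+R)\}-(\Pi-T\Pi).$$

In (A8), expand the exponential factor and the shift $s\to s+\varepsilon^2$. The terms of $\varepsilon^{-1}T_+(\Pi+R)$ up to order $\varepsilon^4$ are
$$\begin{aligned}&\Gamma\,\mathcal N_+\Theta_0+\varepsilon^2\Gamma'\,\mathcal N_+(\Theta_0-\Theta_1)+\varepsilon^3\Gamma\{\mathcal N_+\Theta_*-\xi\mathcal N_+\Theta_0/2-\mathcal N_+(\xi\Theta_0)/2\}\\&\quad+\varepsilon^4\Gamma''\,\mathcal N_+(\Theta_0/2-\Theta_1+\Theta_2).\end{aligned}$$
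By (A4), this sum is $\varepsilon^{-1}(\Pi+R)$. The same computation applies to $\varepsilon^{-1}T\Pi$, with $\mathcal N$ and $P_j$ in place of $\mathcal N_+$ and $\Theta_j$. So all terms of order lower than $\varepsilon^6$ cancel in $T_-\Pi+R-T_+R$.

The Taylor remainders in this last expression are Gaussian integrals of two kinds. Those over $\eta>0$ contain a factor $r_j(\eta)$, and the others are over $\eta<0$. Both kinds decay exponentially in $\xi$. We now divide (A12) by $D(s,x)=D(s)e^{s\varepsilon\xi}$ and use $s\varepsilon\to0$. For some $\alpha>0$, this gives
$$\bar u-D^{-1}T_+(D\bar u)=O^*(\varepsilon^6e^{-\alpha\xi})\quad(\xi\ge0),\qquad\text{where }\bar u=\bar\Psi/D.\tag{A13}$$

*Step 4: summing the errors.* Start the walk $(s_j,x_j)$ of Step 1 at $(s,0)$, with $|s|\le L$. Let $\nu$ be its killing time, and let $m$ be the first $j$ with $s_j=s+jc\ge2L$. Up to time $m$, the increments of $x_j/\varepsilon$ have variance one and means $O(\varepsilon L)$. By (A13) and Lemma A2,
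$$\bar u(s,0)=E\{\bar u(s_m,x_m)1(\nu>m)\}+O^*(\varepsilon^6).$$

By (A7), $\bar u(s_m,x)=1+O^*(e^{-x/2})$ for $x\ge0$. The probability of surviving forever from $(s_m,x)$ is at least $q(s_m,x)\ge1-e^{-x}$. Moreover, $x_m=W(mc)+(s_m^2-s^2)/2$ exceeds $L^2$ outside an event of probability $O(e^{-L^2})$. Since $e^{-L^2/2}$ is smaller than any power of $\varepsilon$, we conclude that $u_c(s)=\bar u(s,0)+O^*(\varepsilon^6)$.

Using (A10) at $\xi=0$ and the values $\Theta_j(0)$ from Lemma A3, we obtain
$$u_c(s)=\varepsilon\{2^{-1/2}+\varepsilon^3\Theta_*(0)\}\Gamma(s)/D(s)+O^*(\varepsilon^6)\qquad(|s|\le L).\tag{A14}$$

*Step 5: the product.* We have $D(s)D(-s)=1$. The function
$$p(s)=\chi(s)\chi(-s)/2=q_x(s,0)q_x(-s,0)/2$$
does not depend on $\varepsilon$. By (A9) and $b_1=-\kappa$,
$$\Gamma(s)\Gamma(-s)/2=p(s)-\kappa\varepsilon^3\{2p(s)+sp'(s)\}+O^*(\varepsilon^5).$$
Thus (3) and (A14) give, for an absolute constant $a$,
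$$p_c(s)=(1+a\varepsilon^3)p(s)-\kappa\varepsilon^3\{sp(s)\}'+O^*(\varepsilon^5)\qquad(|s|\le L).$$
Since $Z_c\to Z_0$ almost surely, $p=p_0$. This recovers the classical factorization of Chernoff (1964).

Let $\bar p_c$ be the density of $(1+\kappa\varepsilon^3)Z_0$. By (A7) and Taylor's theorem, the last display says that $p_c=(1+a\varepsilon^3)\bar p_c+O^*(\varepsilon^5)$ on $[-L,L]$. By (A1), the integrals of $(1+|s|)^rp_c$ and $(1+|s|)^r\bar p_c$ outside $[-L,L]$ are smaller than any power of $\varepsilon$. Both densities integrate to one, so $a=0$, and the theorem follows. $\square$

**Proof of Theorem 3.** Since $J_n(h)\le n^{2/3}$, we may disregard the complement of (A3).

*Step 1: reduction to blocks.* A level $a$ lies between $F(t)$ and $\tilde H_n(t)$ exactly when $t$ lies between $t_a$ and $U_n(a)$, up to a null set. By Fubini's theorem,
$$\int_0^1(\tilde H_n-F)^2dt=2\int_0^1\int_{t_a}^{U_n(a)}\{F(t)-a\}\,dt\,da.$$
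By Lemma A1(i), the levels outside the range of $F$ contribute
$$O^*\Big\{\int_0^1(x+w)\min(w,n^{-1}x^{-2})\,dx\Big\}=O^*(n^{-1}).$$
For the other levels, twice the inner integral is $f(t_a)\{U_n(a)-t_a\}^2+O(w^3)$.

Choose $d\asymp n^{-1/3}$, an integer multiple of $h$ if $h>0$. Use the same $d$ for $J_n(h)$ and $J_n(0)$. Put $t_j=jd$, and let
$$\omega_j(t)=\max(1-|t-t_j|/d,0),\qquad\mathcal W_j=[t_j-2w,t_j+2w].$$
Keep only those $j$ with $\mathcal W_j\subset[0,1]$. Their weights sum to one except within $O(w)$ of the endpoints. Hence
$$J_n(h)=\sum_jQ_j+O^*(n^{-1/3}),\qquad Q_j=n^{2/3}\int\omega_j(t_a)f(t_a)\{U_n(a)-t_a\}^2da.$$

Fix $j$, and evaluate $f,g,\sigma,\tau=\tau_n$ and $c=c_n$ at an arbitrary point $t^*\in[t_j,t_j+d]$. With $a=F(t_j)+f\tau y$, define
$$m_j^h(y)=\min_{t\in\mathcal T\cap\mathcal W_j}\frac{X_a(t)-X_a(t_j)}{nfg\tau^2},\qquad\Lambda_j(m)=\int\omega_j(t_j+\tau y)\{m'(y)+y\}^2dy.$$
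The last integral extends over a bounded range of $y$. The function $m_j^h$ is concave and depends only on the data in $\mathcal W_j$. Almost everywhere, $-(m_j^h)'$ is the signed number of observations between $t_j$ and the minimizer, divided by $ng\tau$. By (A3) and Lemma A1(i), this equals $\{U_n(a)-t_j\}/\tau+O^*(n^{-1/3})$ and is $O(\log n)$. Since $t_a=t_j+\tau y+O(\tau^2)$ and $n^{2/3}f^2\tau^2=\sigma^2$,
$$Q_j=\sigma^2\tau\Lambda_j(m_j^h)+O^*(n^{-2/3}).\tag{A15}$$

Suppose that $m$ and $\bar m$ are concave, with slopes $O(\log n)$ on the range of integration. Then $\omega_j(t_j+\tau y)\{m'(y)+\bar m'(y)+2y\}$ vanishes at both ends of that range and has total variation $O(\log n)$. Integration by parts gives
$$|\Lambda_j(m)-\Lambda_j(\bar m)|\le M\log n\,\sup|m-\bar m|,\tag{A16}$$
with the supremum taken over the same range.

*Step 2: the mean.* Truncate $\Lambda_j(m_j^h)$ at $(\log n)^3$, which has no effect on the event (A3). Passing to the Poisson model changes its expectation by $O^*(w)$.

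Let $\bar m(y)$ be the minimum of $W(s)+s^2/2-ys$ over $c\mathbb Z$, or over $\mathbb R$ if $h=0$. By (A1), (A2) and (A16), the expectation in question is $E\{\Lambda_j(\bar m)\}+O^*(n^{-1/3})$.

The variable $-\{\bar m'(y)+y\}$ is distributed as $Z_{c,-y}$. For $c>0$, its second moment is a function of $y$ with period $c$ and average $v(c)$. The half-width $d/\tau$ of the triangular weight is a multiple of $c$, so the translates of the weight by $c\mathbb Z$ have a constant sum. Hence $E\{\Lambda_j(\bar m)\}=v(c)d/\tau$. This also holds for $c=0$. By (A15),
$$E(Q_j)=d\,\sigma(t^*)^2v\{c_n(t^*)\}+O^*(n^{-2/3}),$$
uniformly in $t^*$. Averaging over $t^*\in[t_j,t_j+d]$ and summing over $j$ proves (4).

*Step 3: the variance.* By (A3), for the levels in block $j$, the process $X_a$ changes by $O^*\{nhw+(nh)^{1/2}+1\}$ over any subinterval of $\mathcal W_j$ of length at most $h$. Since $nh^3$ is bounded,
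$$0\le m_j^h-m_j^0=O^*(\eta_n),\qquad\eta_n=n^{-1/3}\{(nh)^{1/2}+1\}.$$
By (A16), $\Xi_j=\Lambda_j(m_j^h)-\Lambda_j(m_j^0)$ is $O^*(\eta_n)$ on the event (A3). Truncate $\Xi_j$ at this bound. It remains a function of the data in $\mathcal W_j$.

If two windows are disjoint, the corresponding variables are independent in the Poisson model. Their covariance in the original model is therefore $O^*(w\eta_n^2)$. There are $O(n^{1/3})$ windows, and each meets $O(\log n)$ others. As $\tau\asymp n^{-1/3}$,
$$\mathrm{var}\Big(\sum_j\sigma^2\tau\,\Xi_j\Big)=O^*\{n^{-2/3}(n^{1/3}+n^{2/3}w)\eta_n^2\}=O^*(h+n^{-1}).$$
By (A15), this sum differs from $J_n(h)-J_n(0)$ by $O^*(n^{-1/3})$ with high probability. This proves (5). $\square$

**Proof of Corollary 2.** We have $\sigma^2c_n^{3/2}=(nh^3)^{1/2}\sigma^{1/2}f^{3/2}$. Hence (4) and Corollary 1 give
$$E\{J_n(h)-J_n(0)\}=B(nh^3)^{1/2}\{1+o(1)\}+O(n^{-1/3+\delta}).$$
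For $\gamma<5/9$ and small $\delta$, the first term dominates, which proves (i).

By (5), the standard deviation of the difference is $O\{n^\delta(h^{1/2}+n^{-1/3})\}$. For small $\delta$, this is negligible compared with $(nh^3)^{1/2}$ when $\gamma<1/2$, and also when $n^{4/9}h\to\infty$. It is $o(n^{-1/6})$ when $n^{4/9}h$ is bounded. Since $n^{1/6}(nh^3)^{1/2}=(n^{4/9}h)^{3/2}$, parts (ii) and (iii) follow from Chebyshev's inequality. $\square$
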